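\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title{An Inverse Theorem for Power Residues\\ Below the Square-Root Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The restricted isometry property of matrices defined by power residues is governed by double character sums over two subsets of a finite field $\F_q$. The classical estimate gives no cancellation for sets smaller than $\sqrt q$, and when $q$ is a square there may be none. We determine when cancellation fails completely, for all sets larger than $q^{2/5+\varepsilon}$, all non-trivial characters, and all fields whose degree over the prime field is large in terms of $\varepsilon$. It fails only if $q$ is a square, the order of the character divides $\sqrt q+1$, and all but $O(\log q)$ of the points lie on one Baer subline. This describes the large supports on which the Paley matrix attains the coherence bound. It also extends the theorems of Blokhuis and Sziklai on cliques of size $\sqrt q$, in a stability form, down to size $q^{2/5+\varepsilon}$.
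\end{abstract}

\section{Introduction}
In compressed sensing one looks for matrices with few rows in which every small set of columns is nearly orthonormal.

\begin{definition}[Restricted isometry property, RIP]
Let $\Phi$ be a complex $M\times N$ matrix with unit columns. For a set $I$ of columns, let $\delta(I)$ be the operator norm of $\Phi_I^*\Phi_I-\mathrm{Id}$. Then $\Phi$ has the \emph{$(K,\delta)$-RIP} if $\delta(I)\le\delta$ whenever $|I|\le K$.
\end{definition}

If $\mu(\Phi)$ is the largest modulus of an inner product of two distinct columns, then
\begin{equation}\label{eq-coh}
\delta(I)\le(|I|-1)\,\mu(\Phi).
\end{equation}
For $N\ge 2M$, the Welch bound~\cite{W} shows that \eqref{eq-coh} is useful only when $|I|=O(\sqrt M)$. This is the \emph{square-root bottleneck}. Specially designed matrices that pass it were found by Bourgain, Dilworth, Ford, Konyagin and Kutzarova~\cite{BDFKK}, and K\"ummerle and Mixon~\cite{KM} recently reached $K=M^{2/3-o(1)}$.

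Much less is known about the Paley matrix~\cite{BFMW,BMM} and its higher power analogues, studied by Satake and Gu~\cite{SG}. Their definition makes sense over any finite field. Let $q=p^n$, let $k\ge2$ divide $q-1$, and let $\psi$ be a non-trivial additive character of $\F_q$. The matrix $\Phi_q^{(k)}$ has a column $\phi_a$ for each $a\in\F_q$, with entries $1/\sqrt q$ and $\sqrt{k/q}\,\psi(ax)$, where $x$ runs over the non-zero $k$-th powers. If $\chi$ is a multiplicative character of order $k$ and $G$ denotes the Gauss sum, then
\begin{equation}\label{eq-gram}
\langle\phi_a,\phi_b\rangle=\frac1q\sum_{j=1}^{k-1}\chi^{-j}(a-b)\,G(\chi^j)\qquad(a\ne b).
\end{equation}
So the RIP depends on cancellation in sums of $\chi(a-b)$ over $a\in A$, $b\in B$. The classical bound $\sqrt{q|A||B|}$ is trivial for sets of size $\sqrt q$, and Satake and Gu get past this point, for prime $q$, by assuming the generalized Paley graph conjecture. Over other fields the conjecture can be false, since $\chi$ may be trivial on a subfield. The first thing to settle is therefore where cancellation is absent.

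\begin{definition}
A pair $(A,B)$ of non-empty subsets of $\F_q$ is \emph{$\chi$-extremal} if there are complex numbers $x_a,y_b$ of modulus one with
\[
\Bigl|\sum_{a\in A,\,b\in B}x_ay_b\,\chi(a-b)\Bigr|=|A||B|.
\]
Equivalently, $A$ and $B$ are disjoint and the matrix $(\chi(a-b))_{a\in A,b\in B}$ has rank one.
\end{definition}

\begin{problem}\label{prob}
For some $\gamma<1/2$, describe all $\chi$-extremal pairs with $|A|,|B|\ge q^{\gamma}$.
\end{problem}

Most earlier work concerns pairs on which $\chi(a-b)$ is constant, and especially cliques of the \emph{generalized Paley graph} $GP(q,k)$. This graph is defined when $\chi(-1)=1$, and joins $a$ and $b$ if $\chi(a-b)=1$. Over prime fields, Hanson and Petridis~\cite{HP} improved the constant in the square-root bound, and Cochrane~\cite{C} recently proved that a constant pair has $\min\{|A|,|B|\}=O(p^{2/5})$. For Paley graphs over fields of odd degree, Yip~\cite{Y1} improved the constant in front of $\sqrt q$.

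When $q=Q^2$ and $k\mid Q+1$, large examples exist. A \emph{Baer subline} is an image of $\F_Q\cup\{\infty\}$ under $\mathrm{PGL}_2(\F_q)$, and any two disjoint sets on a Baer subline form an extremal pair. Blokhuis~\cite{B} for $k=2$, proving a conjecture of van Lint and MacWilliams, and Sziklai~\cite{S} for $k\mid Q+1$, showed that every clique of size $Q$ is an affine image of $\F_Q$. Yip~\cite{Y2} showed that cliques of size $Q$ exist only if $k\mid Q+1$. There are also maximal cliques made of a fraction of a subline and a few further points~\cite{BEHW,MY}. To our knowledge, no structure theorem was available for sets of size $Q^{1-c}$ with any $c>0$. Table~\ref{table} compares these results with ours.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{|c|c|c|c|}\hline
Ref. & Field & Sets & Conclusion\\ \hline
\cite{HP} & prime & constant pairs & size $O(p^{1/2})$, better constant\\ \hline
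\cite{C} & prime & constant pairs & size $O(p^{2/5})$\\ \hline
\cite{Y1} & odd degree & cliques, $k=2$ & size $O(q^{1/2})$, better constant\\ \hline
\cite{B,S,Y2} & even degree & cliques of size $q^{1/2}$ & $k\mid\sqrt q+1$, a line\\ \hline\hline
This paper & degree $\ge n_0(\varepsilon)$ &
\begin{tabular}{c}extremal pairs\\ of size $\ge q^{2/5+\varepsilon}$\end{tabular} &
\begin{tabular}{c}$q$ a square, $k\mid\sqrt q+1$, a Baer\\ subline up to $O(\log q)$ points\end{tabular}\\ \hline
\end{tabular}
\caption{Results on Problem~\ref{prob}. The size of a pair is $\min\{|A|,|B|\}$.}
\label{table}
\end{table}

Our main theorem says that above $q^{2/5}$ the Baer sublines are the only obstruction.

\begin{theorem}\label{thm-main}
There is an absolute constant $C$ with the following property. Let $q=p^n$, let $\chi$ be a multiplicative character of $\F_q$ of order $k\ge2$, and let $(A,B)$ be a $\chi$-extremal pair with
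\begin{equation}\label{eq-size}
|A|,\,|B|\ \ge\ (pn)^C q^{2/5}.
\end{equation}
Then $q$ is a square, $k$ divides $\sqrt q+1$, and some Baer subline contains all but at most $6\log_2q$ points of $A\cup B$.
\end{theorem}

The right side of \eqref{eq-size} is at most $q^{2/5+\varepsilon}$ once $n\ge n_0(\varepsilon)$, uniformly in $p$ and $\chi$. For fixed $p$ it is $q^{2/5}(\log q)^{O(1)}$. In the two corollaries, $C'$ is a larger absolute constant.

\begin{corollary}\label{cor-rip}
Let $q$ be odd and let $I\subset\F_q$ have size at least $(pn)^{C'}q^{2/5}$. If equality holds in \eqref{eq-coh} for the Paley matrix $\Phi_q^{(2)}$, then $q$ is a square and all but at most $6\log_2 q$ points of $I$ lie on a Baer subline. Conversely, equality holds for every non-empty $I\subset\F_q$ on a Baer subline.
\end{corollary}

\begin{corollary}\label{cor-clique}
The clique number of $GP(q,k)$ is less than $(pn)^{C'}q^{2/5}$ unless $q=Q^2$ and $k\mid Q+1$. In that case, every maximal clique of size at least $(pn)^{C'}q^{2/5}$ has all but at most $6\log_2q$ of its vertices on a Baer subline, and its size is
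\[
Q/m+O(\sqrt Q\log q)
\]
for a positive integer $m$ dividing a power of $k$.
\end{corollary}

Thus the large maximal cliques of a Paley graph of square order have size close to $Q$, $Q/2$, $Q/4$, and so on.

The theorem has two limitations. It concerns the complete absence of cancellation, so it gives neither the power saving assumed in~\cite{SG} nor the RIP beyond the square root. It is also empty unless $n$ exceeds an absolute constant, so it does not cover $\F_p$ or $\F_{p^2}$.

The proof shows that a large power of Frobenius satisfies an algebraic equation of low degree on much of $A$. From Cochrane~\cite{C} we take the idea of working with products of several shifts on a grid, together with polynomial multipliers in the grid variables. Recovering a power of Frobenius as a function of low degree is a feature of the work of Cochrane, Cochrane and Spencer~\cite{CCS} on sumsets of subgroups. The derivatives and Wronskians in~\cite{C} require degrees less than $p$. We replace them by a closed cycle of inclusions between spaces of functions, obtained by cutting an exponent into blocks of base $p$ digits.

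Section~\ref{sect-prelim} collects facts on digits, sublines and curves. Section~\ref{sect-const} constructs the spaces of functions, and Section~\ref{sect-proof} proves Theorem~\ref{thm-main} and the corollaries.

\section{Preliminaries}\label{sect-prelim}

\subsection{Finite fields and characters}
Throughout, $q=p^n$, $L=pn$, and $\chi$ has order $k\ge2$, with $\chi(0)=0$. We write $X\lesssim Y$ if $X\le L^cY$ for an absolute constant $c$ that does not depend on $C$. The constant $C$ is chosen last, large compared with all such $c$. Note that \eqref{eq-size} implies $q\ge L^C$, and so $n\ge C$.

If $T$ is a power of $p$, possibly with negative exponent, then $x\mapsto x^T$ is an automorphism of $\overline{\F}_p$. We write $F^{(T)}$ for the result of applying it to the coefficients of a polynomial $F$.

Let $(A,B)$ be $\chi$-extremal and fix $a_0\in A$, $b_0\in B$. For $a\in A$ and $b\in B$, the element $(a-b)(a_0-b_0)/((a-b_0)(a_0-b))$ lies in $\ker\chi$, a group of order $(q-1)/k$. Hence
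\begin{equation}\label{eq-rankone}
(a-b)^d=(a-b_0)^d\Bigl(\frac{a_0-b}{a_0-b_0}\Bigr)^d
\qquad\text{for every integer multiple $d$ of }\frac{q-1}{k}.
\end{equation}

All digits are taken in base $p$. The \emph{block at $T$} of an integer consists of its four digits at the places $T,pT,p^2T,p^3T$. A block is \emph{mixed} if it contains a digit different from $0$ and a digit different from $p-1$.

\begin{lemma}\label{lem-digits}
Let $T_1,T_2,T_3$ be powers of $p$ between $1$ and $q/p^4$. There is a multiple $d$ of $(q-1)/k$ with $0<d<q-1$ whose blocks at $T_1,T_2,T_3$ are all mixed.
\end{lemma}

\begin{proof}
Consider the numbers $d=j(q-1)/k$ with $1\le j\le k-1$. Multiplication by $p$ modulo $q-1$ permutes them and rotates their $n$ digits. The map $d\mapsto q-1-d$ permutes them and replaces each digit $x$ by $p-1-x$. If the top four digits of $d$ vanish, then $j<k/p^4$, which holds for less than $1/8$ of the values of $j$. So each of the six bad events has probability less than $1/8$.
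\end{proof}

Let $N(e)$ be the number of $j\in\{0,\dots,e\}$ with $\binom ej\not\equiv0\pmod p$. By Lucas' theorem, $N(e)=\prod_i(e_i+1)$, where the $e_i$ are the digits of $e$.

\subsection{Baer sublines}
Let $q=Q^2$. The points of a Baer subline $\Lambda$ are the quotients $\ell_1(s)/\ell_2(s)$ with $s\in\F_Q^2\setminus\{0\}$, where $\ell_1,\ell_2$ are independent linear forms over $\F_q$. The difference of two finite points is a constant times $\det(s,t)/(\ell_2(s)\ell_2(t))$. If $k\mid Q+1$, then $\chi$ is trivial on $\F_Q^*$, and therefore
\begin{equation}\label{eq-subline}
\chi(a-b)=\kappa\,\theta(a)\theta(b)\qquad(a,b\in\Lambda\cap\F_q,\ a\ne b),
\end{equation}
where $\kappa$ and the values of $\theta$ are $k$-th roots of unity.

\begin{remark}
By \eqref{eq-subline}, the pairs allowed by Theorem~\ref{thm-main} do occur. For fixed $k$, the order $\log q$ of the number of exceptional points cannot be reduced. Indeed, split $\F_Q$ into halves $A$ and $B$, add any $j$ points outside $\F_Q$ to $B$, and shrink $A$ by a factor of at most $k^j$ so that the $j$ new columns are constant. The exponent $2/5$ cannot be replaced by a number below $1/3$, as the subfield of order $q^{1/3}$ shows.
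\end{remark}

\subsection{Curves and character sums}
We use three standard facts. If $F,F'\in\overline{\F}_p[U,V]$ are coprime, they have at most
\begin{equation}\label{eq-bezout}
\deg_UF\,\deg_VF'+\deg_VF\,\deg_UF'
\end{equation}
common zeros. An irreducible curve of bidegree $(D,D)$ in $\PP^1\times\PP^1$ has arithmetic genus $(D-1)^2$, which bounds both its geometric genus and its number of singular points. A separable function of degree $D$ on a smooth projective curve of genus $g$ has at most $2g-2+2D$ branch values.

We also need the following case of Weil's theorem.

\begin{theorem}[see \cite{D}]\label{thm-weil}
Let $q=Q^2$ and let $X$ be a smooth, projective, geometrically irreducible curve of genus $g$ over $\F_Q$. Let $h\ne0$ be a rational function on $X$ defined over $\F_q$, and $\bar h$ its conjugate over $\F_Q$. Let $\Sigma$ be a finite Galois-stable set of geometric points containing the zeros and poles of $h$ and $\bar h$. If $k\nmid\ord_xh+Q\ord_x\bar h$ for some $x\in\Sigma$, then
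\[
\Bigl|\sum_{x\in X(\F_Q)\setminus\Sigma}\chi(h(x))\Bigr|\le(2g-2+|\Sigma|)\sqrt Q.
\]
If there is no such $x$ and $g=0$, then $\chi(h(x))$ is constant on $X(\F_Q)\setminus\Sigma$.
\end{theorem}

To match this with~\cite{D}, pull back the Lang sheaf of $\chi$ on the torus $\mathrm{Res}_{\F_q/\F_Q}\mathbb G_m$ along $(h,\bar h)$. The result has trace function $\chi(h(x))$. Over $\F_q$ it becomes the Kummer sheaf of $\chi$ and $h\bar h^Q$, which is tame and is ramified exactly at the points named in the statement.

\section{Construction of function spaces}\label{sect-const}
Let $(A,B)$ be $\chi$-extremal with $|A|\ge n$.

\begin{definition}\label{def-spaces}
Fix disjoint sets $A_1,\dots,A_n\subset A$, each of size $\lfloor|A|/n\rfloor$. Let $\cR$ be the algebra of all functions $A_1\times\dots\times A_n\to\F_q$, let $u_1,\dots,u_n\in\cR$ be the coordinates, and put
\[
f(Y)=\prod_{i=1}^n(u_i-Y)\in\cR[Y].
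\]
For an integer $m\ge0$, let $\Gamma(m)\subset\cR$ be the $\F_q$-span of the coefficients of $f(Y)^m$. Let $\cP(m)\subset\cR$ be the span of the monomials of degree at most $m$ in each $u_i$.
\end{definition}

The product of two subspaces of $\cR$ is the span of the products of their elements. Its dimension is at most the product of the two dimensions. Clearly
\begin{equation}\label{eq-basic}
1\in\Gamma(m)\subset\cP(m),\qquad\Gamma(m+m')\subset\Gamma(m)\Gamma(m').
\end{equation}

\begin{lemma}\label{lem-rules}
Let $T\ge1$ be a power of $p$, let $m,m'\ge0$, and suppose that $m=Te$ for an integer $e$.
\begin{enumerate}
\item[$1)$] $\dim\Gamma(m)\le ne+1$.
\item[$2)$] If $nm'<T$, then $\Gamma(m)\Gamma(m')=\Gamma(m+m')$.
\item[$3)$] If $p\nmid e$, then $\Gamma(m-T)\subset\cZ\,\Gamma(m)$ for a subspace $\cZ$ of dimension at most $2n$.
\item[$4)$] If $ne<|B|$ and $m\equiv m'\pmod{(q-1)/k}$, then $\Gamma(m)\subset\rho\,\Gamma(m')$ for some $\rho\in\cR$.
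\end{enumerate}
\end{lemma}

\begin{proof}
Put $f_T(Y)=\prod_i(u_i^T-Y)$. Then $f(Y)^m=f_T(Y^T)^e$, so $\Gamma(m)$ is spanned by the coefficients of $f_T^e$. This gives 1).

In 2), $f^m$ is a polynomial in $Y^T$ and $f^{m'}$ has degree less than $T$. Hence every product of a coefficient of $f^m$ and a coefficient of $f^{m'}$ is zero or is itself a coefficient of $f^{m+m'}$.

For 3), the $A_i$ are disjoint, so $f_T$ has distinct roots at every point of the grid. Solving at each point separately gives $s,t\in\cR[Y]$ of degree less than $n$ with $sf_T+tf_T'=1$. Then
\[
f_T^{e-1}=s\,f_T^e+e^{-1}t\,(f_T^e)'.
\]
Take for $\cZ$ the span of the coefficients of $s$ and $t$.

For 4), the elements $b^T$ with $b\in B$ are distinct, and there are more than $\deg f_T^e$ of them. By interpolation, $\Gamma(m)$ is spanned by the functions $f(b)^m$ with $b\in B$. By \eqref{eq-rankone}, $f(b)^{m-m'}$ is a scalar multiple of $\rho=f(b_0)^{m-m'}$. Since $f(b)^{m'}\in\Gamma(m')$, the claim follows.
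\end{proof}

\begin{remark}
Only 4) uses extremality. It lets us exchange a block of digits of the exponent that is short enough to be interpolated on $B$ for the complementary block. We shall apply it to two overlapping blocks, each of about $2n/5$ digits. After the two exchanges we return to the space we started from, having gained the digits in the overlap. The remaining $n/5$ digits cost only polynomial multipliers of degree about $q^{1/5}$.
\end{remark}

\section{Proof of theorems}\label{sect-proof}
The main work is the following statement, which places a large part of $A$ on a curve of very small degree.

\begin{theorem}\label{thm-curve}
Under the hypotheses of Theorem~\ref{thm-main}, $q=Q^2$ is a square, and there are a set $A'\subset A$ with $|A|\lesssim|A'|$ and an irreducible $H\in\overline{\F}_p[U,V]$ such that
\begin{enumerate}
\item[$1)$] $\deg_UH=\deg_VH\lesssim1$, and the partial derivatives $H_U,H_V$ are non-zero;
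\item[$2)$] $H^{(Q)}(V,U)$ is a scalar multiple of $H(U,V)$;
\item[$3)$] $H(a,a^Q)=0$ for all $a\in A'$.
\end{enumerate}
\end{theorem}

We first deduce the main theorem from Theorems~\ref{thm-weil} and~\ref{thm-curve}.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Let $X_0\subset\PP^1\times\PP^1$ be the closure of $H=0$, of bidegree $(D,D)$ with $D\lesssim1$. By 2), it is stable under $(u,v)\mapsto(v^Q,u^Q)$. This map is the Frobenius of the $\F_Q$-form $\mathrm{Res}_{\F_q/\F_Q}\PP^1$ of $\PP^1\times\PP^1$. Thus $X_0$ and its normalization $X$ are curves over $\F_Q$, and the rational points of $X_0$ are its points of the form $(a,a^Q)$ with $a\in\F_q\cup\{\infty\}$. The genus $g$ of $X$ is at most $D^2$. The coordinates $u,v$ are conjugate separable functions of degree $D$ on $X$, defined over $\F_q$.

Let $M_A$ be the number of $x\in X(\F_Q)$ with $u(x)\in A$. Every non-singular rational point of $X_0$ lifts to a rational point of $X$, so
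\begin{equation}\label{eq-many}
M_A\ge|A'|-D^2.
\end{equation}

Write $z_x(h)=\max\{\ord_xh,0\}$. Call $b\in\F_q$ \emph{free} if there is a geometric point $x_b$ of $X$ with $u(x_b)=b$ and
\[
c_b:=z_{x_b}(u-b)+Q\,z_{x_b}(v-b^Q)\not\equiv0\pmod k.
\]
Put $t=\lceil\log_2Q\rceil$, so that $t\le\log_2 q\le L$.

\smallskip
\emph{Claim. If $B$ has more than $3t$ free elements, then $M_A\lesssim q^{1/4}$.}

Choose $x_b$ for each free $b\in B$, and draw an arrow from $b$ to another free element $b'\in B$ if $v(x_b)=b'^{\,Q}$. Every vertex has out-degree at most one, so the underlying graph is $3$-colourable. Hence there are free $b_0,\dots,b_t\in B$ with no arrows among them. For $\mathbf m\in\{0,\dots,k-1\}^t$ put
\[
h_{\mathbf m}=\prod_{j=1}^t\Bigl(\frac{u-b_j}{u-b_0}\Bigr)^{m_j}.
\]
Let $\Sigma$ be the set of zeros of all the functions $u-b_j$ and $v-b_j^Q$. It contains the zeros and poles of $h_{\mathbf m}$ and $\bar h_{\mathbf m}$, and $|\Sigma|\le2D(t+1)$. For $j\ge1$, at the point $x_{b_j}$ we have
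\[
\ord h_{\mathbf m}+Q\ord\bar h_{\mathbf m}=m_jc_{b_j}.
\]
So the estimate of Theorem~\ref{thm-weil} applies to all but a proportion at most $2^{-t}$ of the vectors $\mathbf m$.

The $M_A$ rational points with $u(x)\in A$ lie outside $\Sigma$. By extremality, each function $\chi((u-b_j)/(u-b_0))$ is constant on them. Detecting these $t$ values by orthogonality gives
\[
M_A\le2^{-t}|X(\F_Q)|+\bigl(2g+2D(t+1)\bigr)\sqrt Q\lesssim q^{1/4},
\]
since $|X(\F_Q)|\le Q+1+2g\sqrt Q$. This proves the claim.

\smallskip
By \eqref{eq-size} and \eqref{eq-many}, $B$ therefore has at most $3t$ free elements.

Suppose that $D\ge2$. Let $b$ be such that it is not a branch value of $u$ and $(b,b^Q)$ is not a singular point of $X_0$. Then $u-b$ has $D$ simple zeros, and $v=b^Q$ at no more than one of them. So $b$ is free, with $c_b=1$. It follows that $|B|\le3t+2g+2D+D^2\lesssim1$, contrary to \eqref{eq-size}.

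Hence $D=1$. Then $X=X_0$ is isomorphic to $\PP^1$ over $\F_Q$, and $u$ has degree one, so $\Lambda=u(X(\F_Q))$ is a Baer subline. For each $b\in\F_q$ there is exactly one point $x_b$ with $u(x_b)=b$, and $v(x_b)=b^Q$ holds exactly when $b\in\Lambda$. Thus $c_b=Q+1$ for $b\in\Lambda$ and $c_b=1$ otherwise. As not every element of $B$ is free, we get $k\mid Q+1$. We also get $|B\setminus\Lambda|\le3t$.

Finally, $(B,A)$ is $\chi$-extremal too, and at least $|B|-3t$ rational points $x$ have $u(x)\in B$. The claim, with the two sets exchanged, gives $|A\setminus\Lambda|\le3t$.
\end{proof}

The proof of Theorem~\ref{thm-curve} rests on two lemmas.

\subsection{Two key lemmas}
The first lemma produces an algebraic relation between $a$ and a large Frobenius power of $a$.

\begin{lemma}\label{lem-relation}
Assume the hypotheses of Theorem~\ref{thm-main}, and let $P$ be the least power of $p$ with $P\ge q^{3/5}$. Then there are an index $i$ and a non-zero $F\in\F_q[U,V]$ such that
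\[
\deg_UF\lesssim q^{1/5},\qquad\deg_VF\lesssim1,\qquad F(a,a^P)=0\quad\text{for all }a\in A_i.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: cutting the exponent.}
Let $J$, $R$ and $S$ be the least powers of $p$ with $J>n$, $R>L^{40}$ and $S\ge q^{1/5}$. Then $J\le L$ and $R\le L^{41}$. Since $q\ge L^C$, we have $p^4S\le P/J$ and $p^4JRP\le q$. By Lemma~\ref{lem-digits}, choose a multiple $d$ of $(q-1)/k$ with $0<d<q-1$ whose blocks at $S$, $P$ and $JRP$ are mixed.

Let $P_1\in[S,p^3S]$ be a place where the digit of $d$ is not $p-1$. Let $P_5\in[JRP,p^3JRP]$ be a place where it is not $0$. Put
\[
P_0=1,\quad P_2=P/J,\quad P_3=P,\quad P_4=RP,\quad P_6=q.
\]
Then $P_0<P_1<\dots<P_6$, and we can write
\[
d=d_0+\dots+d_5,\qquad P_j\mid d_j,\quad0\le d_j\le P_{j+1}-P_j.
\]
Define
\[
\lambda=d_1+P_1,\qquad\lambda'=q-d_5,\qquad\omega=d_3+P_3,\qquad\omega'=P_4-d_3.
\]
By the choice of $P_1$ and $P_5$, the integers $\lambda/P_1$ and $\lambda'/P_5$ are prime to $p$. Also $\lambda\le P_2$, and $\omega,\omega'$ are multiples of $P$ between $P$ and $RP$. Direct substitution gives
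\begin{align}
\lambda+\omega&=(P_1-1-d_0)+(P_3-d_2)+(P_5-d_4)+(\lambda'-P_5)-(q-1-d),\label{eq-id1}\\
\lambda'+\omega'&=(d_0+1)+d_2+(d_4+P_4)+(\lambda-P_1)+(q-1-d).\label{eq-id2}
\end{align}
On each right side the first four terms are non-negative, and $q-1-d$ is a multiple of $(q-1)/k$.

\smallskip
\emph{Step 2: a cycle of inclusions.}
We have $n\lambda<P_3$ and $n\omega'<P_5$, so Lemma~\ref{lem-rules} 2) gives
\[
\Gamma(\omega)\Gamma(\lambda)=\Gamma(\lambda+\omega),\qquad
\Gamma(\omega')\Gamma(\lambda')=\Gamma(\lambda'+\omega').
\]
Moreover $P_1\mid\lambda+\omega$ and $P\mid\lambda'+\omega'$, with
\[
\frac{n(\lambda+\omega)}{P_1}\le\frac{2nRP}{S}\lesssim q^{2/5},\qquad
\frac{n(\lambda'+\omega')}{P}\le\frac{2nq}{P}\lesssim q^{2/5}.
\]
Both quantities are less than $|B|$ by \eqref{eq-size}. Lemma~\ref{lem-rules} 4), together with \eqref{eq-basic}, \eqref{eq-id1} and \eqref{eq-id2}, now gives $\rho,\rho'\in\cR$ with
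\begin{align*}
\Gamma(\omega)\Gamma(\lambda)&\subset\rho\,\cP(P_1)\,\Gamma(P_3-d_2)\,\Gamma(P_5-d_4)\,\Gamma(\lambda'-P_5),\\
\Gamma(\omega')\Gamma(\lambda')&\subset\rho'\,\cP(P_1)\,\Gamma(d_2)\,\Gamma(d_4+P_4)\,\Gamma(\lambda-P_1).
\end{align*}
By Lemma~\ref{lem-rules} 1), the spaces $\Gamma(P_3-d_2)$ and $\Gamma(d_2)$ have dimension at most $nJ+1\le L^2$. The spaces $\Gamma(P_5-d_4)$ and $\Gamma(d_4+P_4)$ have dimension at most $np^3J+1\le L^4$. Apply Lemma~\ref{lem-rules} 3) to the last factor in each line, and use $2n\le L$. We obtain spaces $\cZ_1,\cZ_2$ of dimension at most $L^7$ with
\[
\Gamma(\omega)\Gamma(\lambda)\subset\cZ_1\cP(P_1)\Gamma(\lambda'),\qquad
\Gamma(\omega')\Gamma(\lambda')\subset\cZ_2\cP(P_1)\Gamma(\lambda).
\]
With $\cO=\Gamma(\omega)\Gamma(\omega')$ and $\cZ=\cZ_1\cZ_2$, these combine to
\begin{equation}\label{eq-cycle}
\cO\,\Gamma(\lambda)\subset\cZ\,\cP(2P_1)\,\Gamma(\lambda).
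\end{equation}

The large space $\Gamma(\lambda)$ is the same on both sides, so iterating \eqref{eq-cycle} costs its dimension only once. Since $1\in\Gamma(\lambda)$, after $n$ iterations we have
\[
\cP(P_1)\,\cO^n\subset\cZ^n\,\cP((2n+1)P_1)\,\Gamma(\lambda).
\]
Now $\dim\Gamma(\lambda)\le q=p^n$ and $p(2n+1)\le L^3$. Therefore
\begin{equation}\label{eq-upper}
\dim\bigl(\cP(P_1)\cO^n\bigr)\le\bigl(L^{17}(P_1+1)\bigr)^n.
\end{equation}

\smallskip
\emph{Step 3: many polynomials in $\cO^n$.}
Put $x=d_3/P$ and $x'=R-1-x$. Then $\omega/P=x+1$ and $\omega'/P=x'+1$. The lowest four digits of $x$ form a mixed block. So adding $1$ to $x$ or to $x'$ changes no digit outside the lowest four. If $x_j$ is the digit of $x$ at $p^j$, it follows that
\[
N(x+1)\,N(x'+1)\ge\prod_{p^4\le p^j<R}(x_j+1)(p-x_j)\ge R/p^4>L^{36}.
\]
Hence one $e\in\{x+1,x'+1\}$ has $N(e)>L^{18}$. Note that $e\le R$, and that $\Gamma(Pe)\subset\cO$ by \eqref{eq-basic}.

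Define polynomials $w_j$ in indeterminates $V_1,\dots,V_n$ by
\[
\prod_{i=1}^n(1+V_iY)^e=\sum_jw_j(V_1,\dots,V_n)\,Y^j.
\]
The functions $w_j(u_1^P,\dots,u_n^P)$ span $\Gamma(Pe)$. Suppose that $0\le i<n$, $0\le j\le e$ and $\binom ej\not\equiv0\pmod p$. Then the lexicographically leading monomial of $w_{ie+j}$ is $V_1^e\cdots V_i^eV_{i+1}^j$. Consider the $N(e)^n$ products
\[
w_{j_0}\,w_{e+j_1}\cdots w_{(n-1)e+j_{n-1}},\qquad\binom e{j_i}\not\equiv0\pmod p .
\]
In the leading monomial of such a product, $V_{i+1}$ has exponent $j_i+(n-1-i)e$. The leading monomials are distinct, so the products are linearly independent polynomials. They have degree at most $nR$ in each variable, and their values at $(u_1^P,\dots,u_n^P)$ lie in $\cO^n$.

\smallskip
\emph{Step 4: the relation.}
Suppose that, for every $i$, the functions
\[
a\mapsto a^s(a^P)^{s'},\qquad0\le s\le P_1,\quad0\le s'\le nR,
\]
are linearly independent on $A_i$. Then their tensor products are linearly independent in $\cR$. By Step 3,
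\[
\dim\bigl(\cP(P_1)\cO^n\bigr)\ge\bigl(N(e)(P_1+1)\bigr)^n>\bigl(L^{18}(P_1+1)\bigr)^n,
\]
which contradicts \eqref{eq-upper}. So there is a linear dependence on some $A_i$. It gives the required $F$, with $\deg_UF\le P_1\le p^4q^{1/5}$ and $\deg_VF\le nR$.
\end{proof}

The second lemma shows that such a relation can have many solutions only if it comes from the involution of $\F_q$.

\begin{lemma}\label{lem-frob}
Let $P$ be a power of $p$ with $T:=P^2/q\ge1$, and let $E,D\ge1$. Let $F\in\overline{\F}_p[U,V]$ be irreducible with $\deg_UF\le E$ and $\deg_VF\le D$. Suppose that
\[
Z=\{a\in\F_q:F(a,a^P)=0\}
\]
has more than $E^2+D^2T$ elements. Then $q=Q^2$ is a square, and there is an irreducible $H\in\overline{\F}_p[U,V]$ with $\deg_UH=\deg_VH\le D$ and $H_U,H_V\ne0$, such that $H^{(Q)}(V,U)$ is a scalar multiple of $H(U,V)$ and $H(a,a^Q)=0$ for all $a\in Z$.
\end{lemma}

\begin{proof}
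The polynomial $F$ involves both variables, since otherwise $|Z|\le1$. Write $F=F_0(U^W,V^{W'})$ with $W,W'$ the largest possible powers of $p$, and put $H=F_0^{(1/W)}$. Then $H$ is irreducible, $H_U,H_V\ne0$, and
\begin{equation}\label{eq-H}
H(a,a^{P'})=0\quad(a\in Z),\qquad P'=PW'/W.
\end{equation}
Let $E'=\deg_UH\le E/W$, $D'=\deg_VH\le D/W'$ and $T'=P'^2/q=TW'^2/W^2$. Define
\[
\widetilde H(U,V)=
\begin{cases}
H^{(P')}(V,U^{T'})&\text{if }T'\ge1,\\
H^{(q/P')}(V^{1/T'},U)&\text{if }T'<1.
\end{cases}
\]
Raise \eqref{eq-H} to the power $P'$ in the first case and to the power $q/P'$ in the second. Since $a^q=a$, we find that $\widetilde H(a,a^{P'})=0$ for all $a\in Z$. For the pair $H,\widetilde H$, the number \eqref{eq-bezout} is $E'^2+D'^2T'$ in the first case and $E'^2/T'+D'^2$ in the second. Both are at most $E^2+D^2T<|Z|$. Hence $H$ divides $\widetilde H$, say $\widetilde H=HH_1$.

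\emph{Case 1: $T'>1$.} Then $0=\widetilde H_U=H_UH_1+H(H_1)_U$. As $H\nmid H_U$, we get $H\mid H_1$, and so $H\mid\widetilde H_V$. Thus, for every zero $(u,v)$ of $H$, both $H^{(P')}$ and $(H^{(P')})_U$ vanish at $(v,u^{T'})$. These are infinitely many common zeros of an irreducible polynomial and a non-zero partial derivative of it, which is impossible.

\emph{Case 2: $T'<1$.} Then $\widetilde H_V=0$, and in the same way $H\mid\widetilde H_U$. So $H^{(q/P')}$ and $(H^{(q/P')})_V$ have infinitely many common zeros, which is again impossible.

Therefore $T'=1$, that is, $q=Q^2$ with $Q=P'$. Now $\widetilde H=H^{(Q)}(V,U)$ is irreducible, so it is a scalar multiple of $H$. In particular $\deg_UH=\deg_VH\le D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-curve}}
\begin{proof}[Proof of Theorem~\ref{thm-curve}]
Take $P$, $A_i$ and $F$ from Lemma~\ref{lem-relation}. Choose $E,D\ge1$ with $\deg_UF\le E\lesssim q^{1/5}$ and $\deg_VF\le D\lesssim1$. Factor $F$ over $\overline{\F}_p$. The factors not involving $V$ vanish at no more than $E$ of the points $(a,a^P)$, and there are at most $D$ other irreducible factors. So one irreducible factor vanishes at $(a,a^P)$ for all $a$ in a set $A'\subset A_i$ with
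\[
|A'|\ge\frac{\lfloor|A|/n\rfloor-E}{D}\ge\frac{|A|}{2nD}.
\]
On the other hand, $P^2/q\le p^2q^{1/5}$, so
\[
E^2+D^2P^2/q\lesssim q^{2/5}.
\]
By \eqref{eq-size}, this is less than $|A'|$ when $C$ is large. Lemma~\ref{lem-frob}, applied to that factor, completes the proof.
\end{proof}

\subsection{Proofs of the corollaries}
Take $C'=C+2$. Every set of size at least $L^{C'}q^{2/5}$ can then be split into two parts satisfying \eqref{eq-size}.

\begin{proof}[Proof of Corollary~\ref{cor-rip}]
By \eqref{eq-gram}, the off-diagonal Gram entries are $\chi(a-b)G(\chi)/q$, all of modulus $q^{-1/2}$. Suppose that equality holds in \eqref{eq-coh}. Take an eigenvector $x$ of the off-diagonal part of the Gram matrix on $I$ with eigenvalue $\pm(|I|-1)q^{-1/2}$. The eigenvalue equation at a coordinate of largest modulus shows that all $|x_a|$ are equal. Equality in the triangle inequality then shows that $\bar x_ax_b\chi(a-b)$ has the same value for all distinct $a,b\in I$. So the two halves of $I$ form a $\chi$-extremal pair, and Theorem~\ref{thm-main} applies.

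Conversely, let $I$ lie on a Baer subline. Since $2\mid Q+1$, \eqref{eq-subline} holds with $\theta=\pm1$. Then $(\theta(a))_{a\in I}$ is an eigenvector whose eigenvalue has modulus $(|I|-1)q^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-clique}]
The two halves of a clique form a $\chi$-extremal pair. So Theorem~\ref{thm-main} gives everything except the formula for the size.

Let $\Omega$ be a maximal clique as in the statement, and $\Lambda$ its subline. Choose $b_0\in\Omega\cap\Lambda$ and put $\Omega_0=(\Omega\setminus\Lambda)\cup\{b_0\}$. Since $|\Omega\cap\Lambda|\ge3$, \eqref{eq-subline} shows that $\theta$ takes a single value $\theta_0$ on $\Omega\cap\Lambda$, with $\kappa\theta_0^2=1$. Every neighbour of $b_0$ on $\Lambda$ has $\theta=\theta_0$, so these neighbours are pairwise adjacent. By maximality, $\Omega\setminus\Omega_0$ is the set of all common neighbours of $\Omega_0$ on $\Lambda$.

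Write $\Lambda=u(\PP^1(\F_Q))$ with $u$ of degree one. For $\mathbf m\in\{0,\dots,k-1\}^{\Omega_0}$ put $h_{\mathbf m}=\prod_{y\in\Omega_0}(u-y)^{m_y}$. Let $\Sigma$ consist of the points where $u\in\Omega_0\cup\{\infty\}$ and their conjugates, so that $|\Sigma|=O(\log q)$. By orthogonality,
\[
|\Omega\setminus\Omega_0|=k^{-|\Omega_0|}\sum_{\mathbf m}\ \sum_{x\in\PP^1(\F_Q)\setminus\Sigma}\chi(h_{\mathbf m}(x)).
\]
The vectors $\mathbf m$ with $k\mid\ord_xh_{\mathbf m}+Q\ord_x\bar h_{\mathbf m}$ for every $x$ form a subgroup of $(\mathbb Z/k\mathbb Z)^{\Omega_0}$. Let $m$ be its index. For $\mathbf m$ in this subgroup the summand is constant by Theorem~\ref{thm-weil}, and the constant is $1$ because this is its value when $u(x)\in\Omega\setminus\Omega_0$. For every other $\mathbf m$ the inner sum is $O(\sqrt Q\log q)$. Hence $|\Omega|=Q/m+O(\sqrt Q\log q)$.
\end{proof}

\end{document}
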